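# CVIR Selects Only Once: Sharp Limits for Overparameterized Linear PU Learning on Half-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The PULSE method for open set label shift detects the novel class with CVIR, a positive-unlabeled (PU) objective that repeatedly discards the unlabeled examples that look most positive. Garg et al. (2022) analyzed CVIR in population on half-Gaussian data and left the overparameterized case open. We determine its limits in that model for linear classifiers without intercept, trained by full-batch logistic gradient descent with stable step sizes and a known positive fraction $\alpha$. We take $n$ labeled positives, $m$ unlabeled points, dimension $d\gg m^2\log m$ and margin $\gamma$, with $1\ll n\ll m$ and $n\lesssim d/\gamma^4\lesssim m$.

First, the discarded set never changes after it is first chosen. Second, for centered features, the least test error over all warm-start lengths, stable step sizes and stopping times is asymptotically an explicit function of $\gamma^4\sqrt{nm}/d$. The effective sample size of CVIR is therefore $\sqrt{nm}$. It is at most $n$ for (sub)gradient descent on the logistic uPU and nnPU objectives, while principal component analysis attains $m$. Finally, for uncentered features with $\alpha>1/2$ and $m\gg d/\gamma^4$, we find a sharp threshold in $\gamma^4n/d$. Above it, CVIR can reach vanishing error. Below it, every such warm-started run ends with test error tending to one.

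## 1 Introduction

Imagine a clinic with a few confirmed cases of known diseases, a large pool of undiagnosed patients, and far more measurements than patients. To find a new disease in the pool, it could set aside the patients who most resemble known cases, train on the rest as if they were novel, and repeat. One hopes that each classifier improves the selection and that each selection improves the classifier. Does this happen when the model can fit any selection?

This procedure is the Conditional Value Ignoring Risk (CVIR) method [2]. It is the classification stage of PULSE, the framework of Garg, Balakrishnan and Lipton [1] for Open Set Label Shift (OSLS). Their Theorem 2 states that, in population, a suitably initialized linear model trained with CVIR on two separated half-Gaussians converges to an optimal classifier. In overparameterized experiments on the same model, they find that CVIR beats uPU [3] and nnPU [4], especially after a warm start on positive-versus-unlabeled (PvU) data. They list a theory for this setting as future work.

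In this work, we give such a theory for $d\gg m^2\log m$. Throughout, the classifier is linear without intercept, $\alpha$ is known, and training is full-batch logistic gradient descent with stable steps. The signal strength $\beta=\gamma^2/\sqrt d$ lies in the range $1/m\lesssim\beta^2\lesssim1/n$ (Section 3).

First, we show that CVIR never revises its selection (Section 4).

Next, we compute the error of optimally tuned CVIR when $1\ll n\ll m$ (Section 5). For centered features it depends on the sample sizes through $\beta^2\sqrt{nm}$. At $\alpha=1/2$, where centering leaves the model of [1] unchanged, it equals
$$\Phi\big(-\beta^2\sqrt{nm/\pi}\big)+o(1),$$
where $\Phi$ is the standard normal distribution function. The lower bound holds even if the tuning uses the hidden labels. For uncentered features with a minority novel class and $\beta^2m\to\infty$, we find a threshold in $\beta\sqrt n$ below which CVIR ends by reversing the two classes.

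Finally, we compare CVIR with other methods (Section 6). For centered features and $1\ll n\ll m$, the conditions for vanishing test error are as follows.

| Method | Condition | Status |
|---|---|---|
| Logistic PvU, uPU, nnPU | $\beta^2n\to\infty$ | error stays bounded away from zero if $\beta^2n$ is bounded |
| Optimally tuned CVIR | $\beta^2\sqrt{nm}\to\infty$ | necessary and sufficient |
| Principal component analysis | $\beta^2m\to\infty$ | sufficient |

So CVIR has a provable advantage over the unbiased objectives in this regime, but it also fails on problems that are easy to solve.

## 2 Related Work

**PU learning and OSLS.** Finite-sample theory for PU learning includes risk bounds for unbiased objectives [4, 5] and sample complexity bounds for VC classes [6]. OSLS has also been studied under a density ratio model [7]. These results do not describe the trajectory of an interpolating model. We know of no earlier analysis of overparameterized CVIR.

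**Self-training.** Oymak and Gulcu [8] compute the effect of pseudo-labeling a fresh Gaussian batch and averaging. The scale $\sqrt{nm}$ for one such round can be read from their formula at weak signal. They also observe experimentally that reusing a batch is worse than resampling. Frei et al. [9] prove that self-training on fresh batches boosts a weak classifier. Data reuse has been analyzed for one retraining round [10], and in proportional dimension for message passing [11] and iterated risk minimization [12]. We show that an entire CVIR run, of any length, is worth one round of selection.

**Fixed points in high dimension.** Silva-Sánchez and Lederman [13] show that, with enough noise and dimensions, almost every partition is a fixed point of Lloyd's algorithm, because each point attracts its own centroid. The same self-influence drives our Proposition 1. To obtain the test error, we must also determine which set is selected after a warm start of arbitrary length on the same data.

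**Other related work.** Our control of gradient descent adapts the loss-ratio idea of Chatterji and Long [14], who use a similar dimension condition. Liu et al. [15] prove early learning followed by memorization in a linear model with noisy labels. The success of spectral methods at the scale $\beta^2m$ is known for Gaussian mixtures (see Ndaoud [16]), and we use it only as a benchmark.

## 3 Overparameterized PU Learning

**Notation.** Let $\sigma(s)=1/(1+e^{-s})$, and let $\phi$ be the standard normal density. We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf 1_A$ for the indicator vector of $A$. We treat $(1-\alpha)m$ as an integer.

**Data.** An example with label $y\in\{\pm1\}$ is $x=(g,z)\in\mathbb R\times\mathbb R^d$, where
$$g=y(\gamma+|\xi|)-\nu\bar\gamma,\qquad \bar\gamma=\gamma+\mathbb E|\xi|,$$
and $\xi\sim N(0,1)$ and $z\sim N(0,I_d)$ are independent. We consider two choices of $\nu$:

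- *Raw features* have $\nu=0$. This is the model of [1].
- *Centered features* have $\nu=2\alpha-1$. This is the same model after subtracting the mean of the unlabeled distribution.

We observe $n$ positives indexed by $P$ and $m$ unlabeled points indexed by $U$, all independent. An unlabeled point is positive with probability $\alpha$. Negatives form the novel class. Let $\operatorname{err}(\theta)$ be the error of $\operatorname{sign}\langle\theta,x\rangle$ on a fresh draw from the unlabeled distribution, and put
$$\Psi(S)=\alpha\Phi(-(1-\nu)S)+(1-\alpha)\Phi(-(1+\nu)S).$$
This function decreases from $1$ to $0$, with $\Psi(0)=1/2$. For raw features, $\Psi(S)=\Phi(-S)$.

**Training.** Unless stated otherwise, $\theta_0=0$. The update is
$$\theta_{t+1}=\theta_t+\eta_t\Big[\frac{\lambda_t}{n}\sum_{i\in P}\sigma(-\langle\theta_t,x_i\rangle)x_i-\frac1m\sum_{j\in K_t}\sigma(\langle\theta_t,x_j\rangle)x_j\Big].\tag{1}$$
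During the PvU warm start, $t<W$, we take $\lambda_t=1$ and $K_t=U$. For $t\ge W$ we take $\lambda_t=\lambda$, and the *kept set* $K_t$ consists of the $(1-\alpha)m$ unlabeled points with the lowest scores $\langle\theta_t,x_j\rangle$. Ties are broken arbitrarily.

CVIR as defined in [1] has $\lambda=\alpha$. We allow any fixed $\lambda>0$, which covers the extra weight on positives suggested in [1, Appendix D.4].

**Definition 1 (Schedule).** A schedule consists of an integer $W\ge1$ and step sizes satisfying
$$0<\eta_t\le\frac{4n}{d\max(1,\lambda)},\qquad\sum_t\eta_t=\infty.$$
It may depend on the data, including the hidden labels.

Up to a factor $1+o(1)$, the upper limit is the reciprocal of the larger smoothness constant of the two training phases.

**Assumption 1.** The parameters $\alpha\in(0,1)$ and $\lambda>0$ are fixed, and
$$n\to\infty,\qquad n\le m,\qquad\frac d{m^2\log m}\to\infty,\qquad\liminf\beta^2m>0,\qquad\limsup\beta^2n<\infty.$$

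We say that the *final error tends to* $e$ if both $\liminf_t\operatorname{err}(\theta_t)$ and $\limsup_t\operatorname{err}(\theta_t)$ tend to $e$ in probability, uniformly over the schedules in question.

## 4 CVIR Selects Only Once

We begin with the kept set. All proofs are in the appendices.

**Proposition 1 (Freezing).** *Under Assumption 1, for raw or centered features, the following holds with probability tending to one. For every schedule, $K_t=K_W$ for all $t\ge W$. This remains true for any $W\ge0$ and any $\theta_0$ whose training scores lie in $[-1,1]$.*

Intuitively, each step lowers the score of a kept point through that point's own gradient. This outweighs the combined effect of all other points. A discarded point receives no such push, so the gap between the two groups only widens.

The outcome of training is therefore governed by the *purity*
$$\rho=-\frac1{|K_W|}\sum_{j\in K_W}y_j\in[-1,1].$$
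Appendix C computes it. After any warm start, the unlabeled points are ranked almost exactly as by a combination of the labeled and unlabeled sample means. An exact Gaussian identity then removes the dependence between this ranking direction and the points being ranked.

## 5 Analysis of CVIR

**Centered features.** Our main result gives the error of CVIR under the best possible tuning.

**Theorem 1 (Geometric mean law).** *Take centered features under Assumption 1, with $n/m\to0$ and $\beta^2\sqrt{nm}\to\kappa\in[0,\infty]$. Put*
$$s_\alpha=8\alpha(1-\alpha)^{3/2}\phi(\Phi^{-1}(\alpha)),\qquad\text{so that } s_{1/2}=1/\sqrt\pi.$$
*Then, in probability,*
$$\inf_{\text{schedules}}\ \inf_{t\ge1}\ \operatorname{err}(\theta_t)\longrightarrow\Psi(s_\alpha\kappa).$$
*For schedules with $W=1$, the final error tends to this value.*

To see where the scale comes from, note that the warm start improves the purity over random selection by at most order $\beta\sqrt n$. Training on order $m$ kept points multiplies this gain by order $\beta\sqrt m$. By Proposition 1, no second multiplication follows.

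In particular, if $1/m\ll\beta^2\ll1/\sqrt{nm}$, every iterate of every schedule has error at least $1/2-o(1)$.

**Raw features.** If $\alpha>1/2$, a randomly selected set is mostly positive. The warm start must be accurate enough to reverse that majority.

**Theorem 2 (Reversal threshold).** *Take raw features under Assumption 1, with $\beta^2m\to\infty$ and $\beta\sqrt n\to\kappa\in[0,\infty)$. For $\alpha>1/2$, put*
$$\kappa_\alpha=\frac1{4(1-\alpha)}\,\Phi^{-1}\Big(\frac{3\alpha-1}{2\alpha}\Big).$$

*(i) If $\alpha>1/2$ and $\kappa<\kappa_\alpha$, the final error tends to $1$ for all schedules. Moreover, with probability tending to one, all iterates $t\ge1$ of all schedules have error at least $\Phi(-\kappa)-o(1)$.*

*(ii) If $\alpha>1/2$ and $\kappa>\kappa_\alpha$, the final error tends to $0$ for schedules with $W=1$.*

*(iii) If $\alpha<1/2$, the final error tends to $0$ for all schedules.*

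The value $\Phi(-\kappa)$ is the limiting error of the mean of the labeled positives, used as a classifier. For example, $\kappa_{0.8}\approx1.44$. With a 20% novel class and $\kappa=1.4$, that mean has about 8% error, while CVIR ends with error tending to 100%. The novel class is a minority in six of the seven main benchmarks of [1].

None of the limits in Theorems 1 and 2 depends on $\lambda$.

## 6 Comparison with Other Methods

**Objectives that discard nothing.** Consider iterations from $\theta_0=0$ of the form
$$\theta_{t+1}=\theta_t+\frac1d\Big[\sum_{i\in P}A_{t,i}x_i-\sum_{j\in U}\psi_t(\langle\theta_t,x_j\rangle)x_j\Big].\tag{2}$$
Here $A_{t,i}\ge0$, and $\psi_t$ is nonnegative, nondecreasing and 1-Lipschitz. Both may depend on the data.

With logistic loss and $\eta_t\le4m/d$, this covers gradient descent on PvU and uPU, for which $\psi_t=(\eta_td/m)\sigma$. It also covers subgradient descent on nnPU, which multiplies this $\psi_t$ by a number in $[0,1]$.

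**Theorem 3.** *Under Assumption 1, take centered features, or raw features with $\alpha\ge1/2$. With probability tending to one, every nonzero iterate of every iteration (2) satisfies*
$$\operatorname{err}(\theta_t)\ge\Psi\big((1-\nu)\beta\sqrt n\big)-o(1).$$

Up to $o(1)$, the right side is the error of the labeled mean. These methods thus gain nothing from the unlabeled sample. For centered features with $1/\sqrt{nm}\ll\beta^2\ll1/n$, their error is at least $1/2-o(1)$, while that of tuned CVIR vanishes.

**A spectral benchmark.** The instances on which CVIR fails are easy whenever $\beta^2m\to\infty$.

**Proposition 2.** *Under Assumption 1, for raw or centered features, suppose $\beta^2m\to\infty$. The top eigenvector of $\sum_{j\in U}x_jx_j^\top$, signed to give the first labeled point a positive score, has error tending to $0$ in probability.*

**Equal sample sizes.** The experiment in [1, Appendix E] has $n=m$ and $\alpha=1/2$. In that case we obtain the following formulas.

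**Proposition 3.** *Under Assumption 1, let $\alpha=1/2$, $n=m$ and $\beta\sqrt m\to\kappa$.*

*(i) The error of the PvU iterates, $1\le t\le W$, tends uniformly to $\Phi(-\kappa/\sqrt2)$ in probability.*

*(ii) Suppose $W=0$ and $\theta_0\ne0$ has a uniformly random direction, independent of the data, with training scores in $[-1,1]$. Then the final error tends to $\Phi(-\kappa\sqrt{2/3})$.*

*(iii) For all schedules, the final error tends to $\Phi\big(-\kappa\sqrt{2/3}\,[\tfrac12+\Phi(\kappa/\sqrt2)]\big)$.*

This matches the ordering reported in [1]: randomly initialized CVIR improves slightly on PvU, and a warm start improves it further.

## 7 Conclusion

For linear classifiers on half-Gaussian data with $d\gg m^2\log m$, CVIR keeps its first selection forever. With centered features and $1\ll n\ll m$, that selection raises the effective sample size from $n$ to $\sqrt{nm}$, and no schedule raises it further. With raw features and a minority novel class, it can reverse the classifier.

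### 7.1 Limitations and Future Work

The experiment in [1] has $d=4m$ and a small margin, so it lies outside Assumption 1. In particular, our formulas do not show the decline of PvU accuracy during training that is observed there.

We do not treat minibatches, intercepts, nonlinear models, or the gradient-ascent correction in the nnPU implementation of [4]. Theorem 2 depends on the position of the origin in the model of [1].

Like the CVIR analysis in [1], ours keeps the discarded fraction fixed at $\alpha$. The full PULSE algorithm re-estimates this fraction during training. Whether varying it can overcome the $\sqrt{nm}$ limit remains open.

## A Preliminaries

Put $\bar y_i=y_i-\nu$ and $\mu=2\alpha-1-\nu$. Thus $\mu=\mathbb E\bar y_j$ for $j\in U$, and $\mu=0$ for centered features. Also put
$$R=\frac mn,\qquad L=\sqrt{\log n},\qquad\varepsilon=m\sqrt{\frac{\log m}d},\qquad\varepsilon_0=\frac\varepsilon{\sqrt m}+\frac{|\mu|m\beta}{\sqrt d}.$$
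Assumption 1 gives $\varepsilon,\varepsilon_0,L\beta\to0$ and $\gamma^4=\beta^2d\gg m$. Constants $C$ depend only on $\alpha$, $\lambda$ and the bounds in Assumption 1. We take $n$ sufficiently large throughout.

Let $\tilde x_i=(\tilde g_i,\tilde z_i)$ equal $x_i$ on $P$ and $-x_i$ on $U$. Define matrices indexed by $P\cup U$:
$$F^g=\tilde g\tilde g^\top/d,\qquad F^z=(\langle\tilde z_i,\tilde z_j\rangle/d)_{ij}-I,\qquad F=F^g+F^z.$$

Let $\bar z=m^{-1}\sum_Uz_j$, let $\bar z'$ be a copy of $\bar z$ independent of all the data, and put
$$\zeta_j=z_j-\bar z+\bar z'\quad(j\in U),\qquad V=\operatorname{span}\Big(\sum_Pz_i,\ \bar z\Big).$$
Gaussian residuals are independent of their sample mean. Hence the $\zeta_j$ are iid $N(0,I_d)$ and independent of $V$ and the labels.

**Lemma 1.** *With probability tending to one, all of the following hold.*

*(a) $\|g/\gamma-\bar y\|_\infty=o(1)$ and $\|g/\gamma-\bar y\|\le C\sqrt m/\gamma$.*

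*(b) Both $\sum_U\bar y_j$ and $\sum_Ug_j/\bar\gamma$ are within $L\sqrt m$ of $\mu m$.*

*(c) $\max|F^g_{ij}|\le C\beta/\sqrt d$, $\ \max|F_{ij}|\le C\varepsilon/m$, $\ \|F^z\|\le C\sqrt{m/d}$, and $\|F\|=o(\beta)$.*

*(d) $\|F\mathbf 1_P\|_\infty\le C\varepsilon\sqrt n/m$ and $\|F\mathbf 1_U\|_\infty\le C\varepsilon_0$.*

*(e) For all unit $f\in V$, all $s\in\mathbb R$ and $y=\pm1$,*
$$\Big|\tfrac1m\#\{j\in U:y_j=y,\ \langle\zeta_j,f\rangle\le s\}-\Pr(y_j=y)\Phi(s)\Big|\le m^{-1/3}.$$

*Proof.* We have $g_i/\gamma-\bar y_i=(y_i|\xi_i|-\nu\mathbb E|\xi|)/\gamma$. Gaussian tails and the law of large numbers give (a). Chebyshev's inequality gives (b).

The entrywise bounds in (c) follow from (a), Gaussian and chi-squared tails, and a union bound. With probability at least $1-2e^{-N/2}$, the singular values of an $N\times d$ standard Gaussian matrix, $N\le d$, are within $2\sqrt N$ of $\sqrt d$ [17]. This bounds $\|F^z\|$. Since $\beta\sqrt m$ is bounded below, $\|F\|\le Cm\beta/\sqrt d=o(\beta)$.

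For (d), let $A$ be $P$ or $U$. Conditioning on $z_i$ and taking a union bound gives $\|F^z\mathbf 1_A\|_\infty\le C\sqrt{|A|\log m/d}$. By (a) and (b),
$$\|F^g\mathbf 1_P\|_\infty\le Cn\beta/\sqrt d,\qquad\|F^g\mathbf 1_U\|_\infty\le C\beta(|\mu|m+L\sqrt m)/\sqrt d.$$
Now use $\beta\sqrt n\le C$ and $L\beta\to0$.

For (e), condition on $V$. The projections of the $\zeta_j$ onto $V$ are iid planar Gaussians. Products of a label and a half-plane form a class of fixed VC dimension. Empirical frequencies over such a class converge uniformly at rate $O_P(\sqrt{\log m/m})$ [18]. ∎

From now on we work on this event. All estimates are uniform over the event, the schedule and time. This is why schedules may depend on the data.

**Lemma 2.** *For nonzero $v\in\mathbb R^{P\cup U}$, put $S(v)=\beta\langle v,\bar y\rangle/\|v\|$. Uniformly in $v$,*
$$\operatorname{err}\Big(\sum_iv_ix_i\Big)=\Psi(S(v))+o(1).$$

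*Proof.* Write $\sum v_ix_i=(\theta^g,\theta^z)$. By (c), $\|\theta^z\|=(1+o(1))\sqrt d\|v\|$. By (a),
$$\frac{\gamma\theta^g}{\sqrt d\|v\|}=S(v)+O(\beta\sqrt m/\gamma),\qquad\frac{\beta\sqrt m}\gamma=\beta^{1/2}\Big(\frac{m^2}d\Big)^{1/4}\to0.$$
Given its label $y$ and first coordinate $g$, a test point is misclassified with probability $\Phi(-yg\theta^g/\|\theta^z\|)$. Also $yg/\gamma\to1-y\nu$ in probability. The claim follows because $\Phi$ is Lipschitz and $\sup_s|\Phi(as)-\Phi(s)|\to0$ as $a\to1$. ∎

## B The Training Dynamics

Write $\theta_t=\theta_0+d^{-1}\sum_ic_i(t)\tilde x_i$ with $c(0)=0$, and let $M_i(t)=\langle\theta_t,\tilde x_i\rangle$. Call the indices in $P\cup K_t$ *active* at time $t$.

Put $h_t=\eta_td/m$. Let $h_{t,i}$ equal $\lambda_tRh_t$ on $P$, $h_t$ on $K_t$, and $0$ elsewhere. All these numbers are at most $4$. Then (1) reads
$$c(t+1)=c(t)+D(t),\qquad M(t+1)=M(t)+(I+F)D(t),\qquad D_i(t)=h_{t,i}\sigma(-M_i(t)).$$

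We compare it with scalar recursions started at $p_0=q_0=0$:
$$\dot p_t:=p_{t+1}-p_t=\lambda_tRh_t\sigma(-p_t),\qquad\dot q_t:=q_{t+1}-q_t=h_t\sigma(-q_t).$$
Since $q_t\ge0$, we have $\dot q_t\le2$. The inequality $x\le e^x-1\le4x$ on $[0,2]$ gives $h_t/2\le e^{q_{t+1}}-e^{q_t}\le4h_t$. The same argument applies to $p_t$. With $\tau_t=\sum_{s<t}h_s$, it follows that
$$e^{q_t}\asymp1+\tau_t,\qquad e^{p_t}\asymp1+R\tau_t,\qquad\frac{\dot p_t}{\dot q_t}\asymp\frac{R(1+\tau_t)}{1+R\tau_t}\in[1,R].\tag{3}$$

Let $\bar D(t)=\dot p_t\mathbf 1_P+\dot q_t\mathbf 1_{K_t}$, let $\bar c(t)=\sum_{s<t}\bar D(s)$, and let $u(t)=M(t)-\bar c(t)$.

### B.1 Proof of Proposition 1

The proposition is contained in the next lemma.

**Lemma 3.** *Let $W\ge0$ and $\|M(0)\|_\infty\le1$. Then $K_t=K_W$ for $t\ge W$. For a constant $C_1$, every active index satisfies*
$$|u_i(t)|\le\bar u:=\max(\|M(0)\|_\infty,C_1\varepsilon).$$
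*Moreover, for all $i$,*
$$u_i(t+1)=(1-k_i(t))u_i(t)+(FD(t))_i,\tag{4}$$
*where $0\le k_i(t)\le1$, and $\dot q_t\le Ck_i(t)$ for active $i$.*

*Proof.* We induct on $t$. Suppose that the claims about $K_s$ and $|u_i(s)|$ hold for $s\le t$. An active index has then always been active, so $\bar c_i(t)$ equals $p_t$ or $q_t$. Both $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. The first fact gives, for active $i$,
$$e^{-|u_i(t)|}\le D_i(t)/\bar D_i(t)\le e^{|u_i(t)|}.\tag{5}$$
By the mean value theorem, $D_i-\bar D_i=-k_iu_i$, where $k_i=h_{t,i}\sigma'(s)$ for some $s$ between $M_i$ and $\bar c_i$. For inactive indices this holds with $k_i=0$. This proves (4), with $k_i\le1$.

For $s\ge0$ we have $\sigma'(s)\ge\sigma(-s)/2$. As $\bar u\le1$, active indices satisfy $k_i\ge\bar D_i/(2e)\ge\dot q_t/C$, by (3).

Lemma 1(c), (3) and (5) give
$$\|FD(t)\|_\infty\le C(\varepsilon/m)(n\dot p_t+m\dot q_t)\le C\varepsilon\dot q_t.$$
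These constants do not depend on $C_1$. Choosing $C_1$ large enough, we obtain $|u_i(t+1)|\le(1-k_i)\bar u+k_iC_1\varepsilon\le\bar u$ for active $i$.

Now let $t\ge W$. The set $K_t$ holds the largest values of $M_j(t)$ in $U$. Each of these increases by at least $(e^{-1}-C\varepsilon)\dot q_t$. Every other value in $U$ increases by at most $C\varepsilon\dot q_t$, which is strictly smaller. Hence $K_{t+1}=K_t$. For $t<W$ we have $K_{t+1}\subseteq U=K_t$. In both cases no index becomes active, which completes the induction. ∎

### B.2 The classifier along the trajectory

Let $v_t$ and $\bar v_t$ be $c(t)$ and $\bar c(t)$ with their signs reversed on $U$. Then $\theta_t-\theta_0=d^{-1}\sum_iv_{t,i}x_i$. With $q'_t=q_{\min(t,W)}$, Lemma 3 gives
$$\begin{aligned}\langle\bar v_t,\bar y\rangle&=(1-\nu)np_t-q'_t\sum_U\bar y_j+(q_t-q'_t)(1-\alpha)m(\rho+\nu),\\ \|\bar v_t\|^2&=np_t^2+(1-\alpha)mq_t^2+\alpha m(q'_t)^2.\end{aligned}\tag{6}$$
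As $t\to\infty$, (3) gives $q_t\to\infty$ and $p_t/q_t\to1$. Therefore
$$S(\bar v_t)\to S_\infty:=\beta\,\frac{(1-\nu)n+(1-\alpha)m(\rho+\nu)}{\sqrt{n+(1-\alpha)m}}.\tag{7}$$

**Lemma 4.** *If $\theta_0=0$, then for all $t\ge1$ and all $i$,*
$$c_i(t)=(1+O(\varepsilon))\bar c_i(t),\qquad|S(v_t)-S(\bar v_t)|=o(\beta^2\sqrt m).$$
*If only $\|M(0)\|_\infty\le1$, the second estimate holds for the upper limit as $t\to\infty$.*

*Proof.* Summing (5) gives the first estimate. It also gives
$$\|c(t)\|\le\sum_{s<t}\|D(s)\|\le C(\sqrt n\,p_t+\sqrt m\,q_t)\le C\|\bar c(t)\|.$$
By (4), $\|u(t)\|\le\|M(0)\|+C\|F\|\|\bar c(t)\|$. Since $c-\bar c=u-M(0)-Fc$,
$$\|c(t)-\bar c(t)\|\le2\|M(0)\|+C\|F\|\|\bar c(t)\|.$$
Finally,
$$|S(v_t)-S(\bar v_t)|\le2\beta\|\bar y\|\,\|c(t)-\bar c(t)\|/\|\bar c(t)\|.$$
The claims follow from $\|\bar y\|\le C\sqrt m$, $\|F\|=o(\beta)$, and $\|\bar c(t)\|\to\infty$. ∎

## C Purity of the Kept Set

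For $r\in\mathbb R$, let $T(r)$ be the unique solution of
$$(1-\alpha)\Phi(T)+\alpha\Phi(T-2r)=1-\alpha,\tag{8}$$
and put $\rho_\alpha(r)=2\Phi(T(r))-1$. This is the population purity when negative scores are $N(0,1)$ and positive scores are $N(2r,1)$. Implicit differentiation shows that $\rho_\alpha$ is smooth, that $\rho_\alpha'>0$, and that
$$\rho_\alpha(0)=1-2\alpha,\qquad\rho_\alpha'(0)=4\alpha\phi(\Phi^{-1}(\alpha)).\tag{9}$$

**Lemma 5.** *Let $\theta_0=0$. For each schedule there are $a,b>0$ with $na\le mb$, and with equality if $W=1$ or $n=m$, such that the following holds. Put*
$$\omega=\sqrt{na^2+mb^2},\qquad r=\beta\frac{(1-\nu)na-\mu mb}\omega,\qquad\bar r=\beta\frac{na+|\mu|mb}\omega,\qquad\delta=m^{-1/3}+\varepsilon_0^{2/3}.$$
*For some $0\le\Delta\le C\delta+o(\bar r+\beta\sqrt n)$,*
$$\rho_\alpha(r-\Delta)-C\delta\le\rho\le\rho_\alpha(r+\Delta)+C\delta.$$

In particular, if $W=1$ or $n=m$, then
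$$r=\frac{2(1-\alpha)\beta\sqrt n}{\sqrt{1+n/m}},\qquad\bar r\le2\beta\sqrt n.\tag{10}$$

*Proof.* The proof has four parts. We sharpen the bound on $u$, linearize the warm start, identify the resulting scores, and count the kept points.

**Part 1.** We show that $u^*:=\max_{t\le W}\|u(t)\|_\infty\le C\varepsilon_0$. All indices are active for $t<W$. Write $D=\bar D+(D-\bar D)$. Lemma 1(c,d), (3) and (5) give
$$\|FD(t)\|_\infty\le C\frac{\varepsilon\sqrt n}m\dot p_t+C(\varepsilon_0+\varepsilon u^*)\dot q_t.$$
If $\tau_t\ge1$, then $\dot p_t\le C\dot q_t$ by (3), so the first term is at most $C\varepsilon_0\dot q_t$.

The steps with $\tau_t<1$ end at a time with $\tau\le5$. Over these steps, (3) gives $\sum\dot p_t\le\log(CR)\le C\sqrt R$. Their first terms therefore sum to at most $C\varepsilon/\sqrt m\le C\varepsilon_0$.

Now unroll (4), using $\dot q_s\le Ck_i(s)$ and the telescoping bound
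$$\sum_{s<t}k_i(s)\prod_{s<s'<t}(1-k_i(s'))\le1.$$
We obtain $u^*\le C\varepsilon_0+C\varepsilon u^*$, which proves the claim.

**Part 2.** Put $\bar k_t=h_t\sigma'(q_t)\in[0,1]$ and
$$\Pi_t=\prod_{t<s<W}(1-\bar k_s),\qquad a=\sum_{t<W}\Pi_t\dot p_t,\qquad b=\sum_{t<W}\Pi_t\dot q_t.$$
Both sums are positive because $\Pi_{W-1}=1$. For $0\le h\le4$, the map $x\mapsto x+h\sigma(-x)$ is nondecreasing in $x$ and in $h$. So $p_t\ge q_t$ and $\dot p_t\le R\dot q_t$ during the warm start, with equality if $t=0$ or $R=1$. This proves the claims about $na$ and $mb$.

Because $\log\sigma'$ is 1-Lipschitz, $|k_j(t)-\bar k_t|\le C\dot q_t|u_j(t)|$ for $j\in U$. Rewrite (4) as
$$\begin{aligned}u_j(t+1)={}&(1-\bar k_t)u_j(t)+(F\bar D(t))_j\\&+(\bar k_t-k_j(t))u_j(t)+(F^g(D-\bar D)(t))_j+(F^z(D-\bar D)(t))_j.\end{aligned}$$
Unrolling gives
$$u_j(W)=a(F\mathbf 1_P)_j+b(F\mathbf 1_U)_j+\frac\omega{\sqrt d}(E^1_j+E^2_j+E^3_j),\tag{11}$$
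where $E^1,E^2,E^3$ collect the three terms on the second line. By Part 1 and (5), $|D_i-\bar D_i|\le C\varepsilon_0\bar D_i$. With Lemma 1(c), this yields
$$\begin{aligned}\|E^1\|_\infty&\le Cb\varepsilon_0^2\sqrt d/\omega\le C\varepsilon_0(\sqrt{\log m}+\bar r),\\ \|E^2\|_\infty&\le C\varepsilon_0\beta(na+mb)/\omega,\\ \|E^3\|&\le C\sqrt m\,\varepsilon_0(\sqrt n\,a+\sqrt m\,b)/\omega\le C\sqrt m\,\varepsilon_0.\end{aligned}$$

For the first bound, note that $\varepsilon_0\sqrt{\log m}=\varepsilon(\sqrt{\log m/m}+|\mu|\beta)=o(\delta+\beta)$.

The second bound is $O(\varepsilon_0\bar r)$ if $\mu\ne0$. If $\mu=0$, it is $O(\varepsilon\beta)$, since $na+mb\le\sqrt{2m}\,\omega$.

By the third bound, the set $J=\{j:|E^3_j|>\varepsilon_0^{2/3}\}$ has at most $C\delta m$ elements.

Consequently,
$$|E^1_j+E^2_j+E^3_j|\le C\delta+o(\bar r+\beta)\qquad(j\in U\setminus J).\tag{12}$$

**Part 3.** Let $w=(w^g,w^z)=a\sum_Px_i-b\sum_Ux_j$. For $j\in U$,
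$$a(F\mathbf 1_P)_j+b(F\mathbf 1_U)_j=-\langle x_j,w\rangle/d-b.$$
The score of $j$ at time $W$ is $-q_W-u_j(W)$. By (11), it equals $\langle x_j,w\rangle/d$, up to a common constant and the remainder. Divide all scores by $\|w^z\|/d=(1+o(1))\omega/\sqrt d$. The main term becomes
$$\frac{g_j}\gamma\cdot\frac{\gamma w^g}{\|w^z\|}+\langle z_j,f\rangle,\qquad f=\frac{w^z}{\|w^z\|}\in V.$$
Lemma 1(a,b) gives $\gamma w^g/\|w^z\|=r+o(\bar r)+O(L\beta)$ and $g_j/\gamma=y_j-\nu+o(1)$. Also $|r|\le2\bar r$ and $L\beta=o(\beta\sqrt n)$. The difference $\langle z_j,f\rangle-\langle\zeta_j,f\rangle$ is the same for all $j$.

Combining these facts with (12), the normalized scores outside $J$ are, up to a common constant,
$$\langle\zeta_j,f\rangle+2r\,\mathbf 1\{y_j=1\}+e_j,\qquad|e_j|\le\Delta,$$
with $\Delta$ as in the statement.

**Part 4.** Shift all scores so that $e_j\in[0,2\Delta]$ outside $J$, and let $T=T(r+\Delta)$.

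Suppose first that every kept score is at most $T$. Each kept negative outside $J$ then has $\langle\zeta_j,f\rangle\le T$. By Lemma 1(e), at most $(1-\alpha)m\Phi(T)+C\delta m$ negatives are kept.

Otherwise, every point with score at most $T$ is kept. This includes each positive outside $J$ with $\langle\zeta_j,f\rangle\le T-2(r+\Delta)$. By Lemma 1(e) and (8), there are at least $(1-\alpha)m(1-\Phi(T))-C\delta m$ such positives. Since $|K_W|=(1-\alpha)m$, we get the same bound on kept negatives.

In either case $\rho\le\rho_\alpha(r+\Delta)+C\delta$.

For the lower bound, shift so that $e_j\in[-2\Delta,0]$, and let $T=T(r-\Delta)$. Either every kept positive outside $J$ has $\langle\zeta_j,f\rangle\le T-2(r-\Delta)$, or every negative outside $J$ with $\langle\zeta_j,f\rangle\le T$ is kept. In both cases at least $(1-\alpha)m\Phi(T)-C\delta m$ negatives are kept. ∎

## D Proofs for the Analysis of CVIR

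### D.1 Proof of Theorem 1

For centered features, $\mu=0$, $1-\nu=2(1-\alpha)$ and $\rho_\alpha(0)=-\nu$. The quantities in Lemma 5 satisfy
$$0\le r\le2(1-\alpha)\beta\sqrt n,\qquad\bar r\le\beta\sqrt n,\qquad\delta\le2m^{-1/3}.$$

**Part 1: finite $\kappa$.** Here $\beta\sqrt n\to0$ and $\beta^2\sqrt m\to0$. Lemma 5 and a first-order expansion give
$$\rho+\nu=\rho_\alpha'(0)r+o(\beta\sqrt n)+O(m^{-1/3}).$$
Since $\beta=O(m^{-1/4})$, we have $\beta\sqrt m\cdot m^{-1/3}\to0$. So, by (9),
$$\beta\sqrt{(1-\alpha)m}\,(\rho+\nu)=\beta\sqrt{(1-\alpha)m}\,\rho_\alpha'(0)r+o(1)\le s_\alpha\kappa+o(1).\tag{13}$$
By (6) and Lemma 1(b), every $t\ge1$ satisfies
$$S(\bar v_t)\le2\beta\sqrt n+CL\beta+\beta\sqrt{(1-\alpha)m}\,\max(\rho+\nu,0)\le s_\alpha\kappa+o(1).$$
Lemmas 2 and 4 now give $\operatorname{err}(\theta_t)\ge\Psi(s_\alpha\kappa)-o(1)$, uniformly over schedules and times.

If $W=1$, then (10) makes (13) an equality up to $o(1)$. By (7), $S_\infty=s_\alpha\kappa+o(1)$. Lemmas 2 and 4 give the claimed final error.

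**Part 2: $\kappa=\infty$.** Take $W=1$. Now $\beta\sqrt n\gg m^{-1/4}\gg\delta$, so $\Delta=o(r)$ by (10). The number $r$ is bounded, and $\rho_\alpha'$ is bounded away from zero on compact sets. Lemma 5 therefore gives $\rho+\nu\ge\beta\sqrt n/C$.

By (7), $S_\infty\ge\beta^2\sqrt{nm}/C$. This diverges and dominates the error $o(\beta^2\sqrt m)$ in Lemma 4. By Lemma 2, the final error tends to zero. ∎

### D.2 Proof of Theorem 2

Here $\nu=0$, $\mu=2\alpha-1$, $n/m\to0$, $\delta\to0$ and $\Delta=o(1+\bar r)$. By (7) and Lemma 4, every limit point of $S(v_t)$ equals
$$\beta\sqrt{(1-\alpha)m}\,(\rho+o(1)).$$
Since $\beta\sqrt m\to\infty$, Lemma 2 shows that the final error tends to $0$ if $\rho\ge c_0$, and to $1$ if $\rho\le-c_0$, for a fixed $c_0>0$.

For $\alpha>1/2$, setting $T=0$ in (8) shows that the unique zero of $\rho_\alpha$ is $2(1-\alpha)\kappa_\alpha$.

(i) Using $mb\ge na$, $\ na/\omega\le\sqrt n$ and $1-\mu=2(1-\alpha)$, we get
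$$r+\Delta\le\beta\frac{(1+o(1))na-(\mu-o(1))mb}\omega+o(1)\le2(1-\alpha)\kappa+o(1).$$
By Lemma 5, $\rho\le-c_0$ for some fixed $c_0>0$ and all schedules. So the final error tends to $1$.

At any time $t\ge1$, the first estimate of Lemma 4 and Lemma 1(b) give
$$\sum_Uv_{t,j}y_j\le-q'_t(\mu m-L\sqrt m)-c_0(q_t-q'_t)(1-\alpha)m+C\varepsilon mq_t\le0.$$
Cauchy–Schwarz on $P$ then gives $S(v_t)\le\beta\sqrt n$. Lemma 2 gives the bound on all iterates.

(ii) By (10), $r\to2(1-\alpha)\kappa$ and $\Delta\to0$. Hence $\rho\to\rho_\alpha(2(1-\alpha)\kappa)>0$.

(iii) Since $\mu<0$, we have $r=\bar r$, and so $r-\Delta\ge-o(1)$. Hence $\rho\ge1-2\alpha-o(1)$. ∎

## E Proofs for the Comparisons

### E.1 Proof of Theorem 3

The hypotheses give $\mu\ge0$. Write $\theta_t=d^{-1}\sum_ic_i(t)\tilde x_i$, and define $v_t$ from $c(t)$ as before. The entries of $c_P(t)$, the restriction to $P$, are nonnegative and nondecreasing in $t$. For $j\in U$,
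$$c_j(t+1)=c_j(t)+\psi_t\big(-c_j(t)-(Fc(t))_j\big).$$
In this proof, let $q_0=0$, $\ q_{t+1}=q_t+\psi_t(-q_t)$ and $B_t=\max_{s\le t}\|Fc(s)\|_\infty$.

**Part 1.** We claim that $|c_j(t)-q_t|\le B_t$ for $j\in U$. For each real $f$, the map $x\mapsto x+\psi_t(-x-f)$ is nondecreasing. If the claim holds at time $t$, then
$$c_j(t+1)\le q_t+B_t+\psi_t\big(-q_t-B_t-(Fc(t))_j\big)\le q_{t+1}+B_t.$$
The lower bound is symmetric. Since $B_t\le B_{t+1}$, the claim follows by induction.

**Part 2.** Split $c$ into its part on $P$, the vector $q_t\mathbf 1_U$, and the remainder on $U$. Lemma 1(c,d) and monotonicity in time give
$$B_t\le C\frac{\varepsilon\sqrt n}m\|c_P(t)\|+C\varepsilon_0q_t+C\varepsilon B_t.$$
Absorb the last term and use $m\varepsilon_0\le\varepsilon(\sqrt m+\mu m)$. This gives
$$mB_t\le C\varepsilon\big(\sqrt n\|c(t)\|+\sqrt m\,q_t+\mu mq_t\big).\tag{14}$$
Part 1 gives $\sqrt m\,q_t\le\|c(t)\|+\sqrt mB_t$. With (14), this implies $\sqrt m\,q_t\le2\|c(t)\|$. By Lemma 1(b),
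$$\begin{aligned}\langle v_t,\bar y\rangle&\le(1-\nu)\sqrt n\|c(t)\|-q_t(\mu m-L\sqrt m)+2mB_t\\&\le\big[(1-\nu+C\varepsilon)\sqrt n+CL\big]\|c(t)\|.\end{aligned}$$
In the last step we dropped $-(1-C\varepsilon)\mu mq_t\le0$. Thus $S(v_t)\le(1-\nu)\beta\sqrt n+o(1)$, and Lemma 2 finishes the proof. ∎

### E.2 Proof of Proposition 2

Let $v$ be a unit top eigenvector of the unlabeled Gram matrix, extended by zero on $P$. The eigenvector in the proposition is proportional to $\sum_Uv_jx_j$. Comparing the Rayleigh quotients of $v$ and $g_U=(g_j)_{j\in U}$ gives
$$\langle v,g\rangle^2\ge\|g_U\|^2-2d\|F^z\|.$$
After division by $\gamma^2$, the right side is at least $m/C-C\sqrt m/\beta\ge m/(2C)$. By Lemma 1(a), $|S(v)|\to\infty$.

By Lemma 2, one of the two signs has vanishing error. The better sign is determined by the unlabeled sample alone. The first labeled point is independent of that sample, so it selects this sign with probability tending to one. ∎

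### E.3 Proof of Proposition 3

Here $\nu=\mu=0$, $\ \beta^2\sqrt m\to0$, and (8) gives $\rho_{1/2}(r)=2\Phi(r)-1$.

(i) For $t\le W$ we have $p_t=q_t=q'_t$. By (6) and Lemma 1(b), $S(\bar v_t)=\kappa/\sqrt2+o(1)$. Apply Lemmas 2 and 4.

For the other two parts, (7) becomes
$$S_\infty=\kappa\sqrt{2/3}\,(1+\rho/2)+o(1).$$
A nonzero $\theta_0$ does not affect the final error, because $\|\theta_t-\theta_0\|\to\infty$ and the error is uniformly continuous on the unit sphere. By Lemmas 2 and 4, it remains to find $\rho$.

(ii) Let $f=\theta_0^z/\|\theta_0^z\|$, which is independent of the data. Uniformly in $j$, the normalized initial scores are $\langle z_j,f\rangle+O_P(\gamma/\sqrt d)$, and $\gamma/\sqrt d\to0$. Part 4 of the proof of Lemma 5 applies with $r=0$, using the Glivenko–Cantelli theorem in place of Lemma 1(e). It gives $\rho\to0$ in probability.

(iii) By (10), $r\to\kappa/\sqrt2$ and $\Delta\to0$ for all schedules. Lemma 5 gives $\rho\to2\Phi(\kappa/\sqrt2)-1$. ∎
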